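# A polylogarithmic lower bound for the long-time sampling error of mean-field consensus-based optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of an expected cost by consensus-based optimization (CBO), with the expectation replaced by an average over $M$ samples. Bonandin and Herty proved that the sampled and the exact mean-field dynamics approach each other when $M$, the inverse temperature $\alpha$ and the time $t$ are large. We show that this convergence has, in general, no polynomial rate uniformly in $\alpha$ and $t$. For isotropic CBO in dimension $d\ge2$, with drift and diffusion parameters satisfying $2\lambda>d\sigma^2>0$, we construct a cost function that fulfils their assumptions and whose sample averages all have exactly the right minimizer. Start, for instance, from the uniform law on a ball around this minimizer. Then for every large $M$ there are $\alpha$ and $t$, respectively polylogarithmic and polynomial in $M$, at which the two consensus points are at least $(\log M)^{-C}$ apart with probability at least $1/3$. Analogous bounds hold for the midpoint rule and, in the minimax sense, for arbitrary estimators.

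## 1 Introduction

Many decisions under uncertainty lead to a problem of the form
$$\min_{x\in\mathbb R^d}\{f(x):=\mathbb E[F(x,Y)]\},\tag{1.1}$$
where $Y$ is random and $F$ need not be convex. The sample average approximation (SAA) replaces $f$ by $\hat f_M=\frac1M\sum_{j=1}^MF(\cdot,Y^{(j)})$, with $Y^{(j)}$ independent copies of $Y$ [14].

The resulting problem can be treated by CBO [13, 4, 6]. In this method, particles drift at rate $\lambda$ towards a consensus point and diffuse with strength $\sigma$ times their distance from it. For an objective $g$, the consensus point $x_t^{\alpha,g}$ is the average of the particles with weights $e^{-\alpha g}$.

Bonandin and Herty [3] studied this combination at the mean-field level. They proved that the laws of the dynamics for $f$ and $\hat f_M$ become close for large $\alpha,t,M$, and so do the consensus points [3, Proposition 2.2 and Theorem 2.4]. These results carry no rate. Their experiment, with $d=1$, $\alpha=40$ and $t\le10$, shows an error of order $M^{-1/2}$ that does not grow in time. This raises the question of whether their theorem holds with that rate, or with any power of $M$.

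The available stability theory does not answer it. The estimates of [9] concern bounded time intervals. Stability in the initial datum and propagation of chaos are obtained for all times in [8], for $\sigma$ exponentially small in $\alpha$. The long-time results of [1, 5] concern modified dynamics, and [2] treats a discrete scheme with noisy evaluations. We know of no earlier lower bound that excludes a polynomial rate.

In this manuscript we show that the answer is negative. Consider isotropic CBO with $d\ge2$ and $2\lambda>d\sigma^2>0$, the latter being the parameter condition of [3]. Given $\varepsilon>0$, we construct $F$ and $Y$ satisfying the assumptions of [3]. Let the initial density be bounded, compactly supported and bounded below near the minimizer. Then for every large $M$ there are
$$\log M\le\alpha\le(\log M)^C,\qquad M\le t\le M^2\tag{1.2}$$
such that
$$\mathbb P\Big(\big|x_t^{\alpha,f}-x_t^{\alpha,\hat f_M}\big|\ge\tfrac14\alpha^{-1/2-\varepsilon}\Big)\ge\tfrac13 .\tag{1.3}$$
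This is part of Theorem 2.3. The objective is fixed, has a Hölder continuous gradient, and grows at least quadratically near its unique minimizer. Each $\hat f_M$ is an increasing affine function of $f$, so the SAA minimizer has no error at all. Even so, the sampling error of the dynamics is almost as large as $\alpha^{-1/2}$, the width of the weight $e^{-\alpha|x|^2}$, although $M\ge\exp(\alpha^{1/C})$.

The objective has two wells at each of a sequence of small scales, and the value of $\alpha$ decides which well attracts the particles. We prove that a consensus point that stays near a well for a moderate time is then trapped in a *smaller* neighbourhood for an extremely long time. The trapping time must therefore vary very rapidly with $\alpha$, while sampling perturbs the effective value of $\alpha$.

Long transients near the boundary of a basin of attraction are a classical phenomenon. The difficulty here is that every Dirac mass is stationary for CBO, so the particles could come to rest on the wall of a well. To exclude this we compare exponentially small tails of their law, using a linear flow of random rotations and dilations. The idea of studying such tails through a random affine map is due to Kesten and Goldie [11, 10]. Lower bounds on the mass near the minimizer are central to [6], and full support in $d\ge2$ is studied in [7, 15]. The statistical step is Le Cam's two-point method [16].

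Section 2 contains the construction and the proof for the SAA. Section 3 transfers the bound to the quadrature approach of [3]. Section 4 discusses the scope of the results.

## 2 The sample average approximation approach

For a bounded Lipschitz function $g$ and $\alpha>0$, the isotropic mean-field dynamics is
$$dX_t=-\lambda(X_t-x_t^{\alpha,g})\,dt+\sigma|X_t-x_t^{\alpha,g}|\,dB_t,\qquad x_t^{\alpha,g}=\frac{\mathbb E[X_te^{-\alpha g(X_t)}]}{\mathbb E[e^{-\alpha g(X_t)}]},\tag{2.1}$$
with $X_0\sim\mu_0$. If $\mu_0$ has a finite fourth moment, there is a unique solution on every bounded time interval, and its consensus point is continuous in time [4, Theorem 3.1]. We denote the law of $X_t$ by $\mu_t^{\alpha,g}$. For $g=\hat f_M$, the sample is held fixed in (2.1).

**Assumption 2.1.**

1. $d\ge2$, $\sigma>0$ and $2\lambda>d\sigma^2$.
2. $\mu_0$ has compact support and a bounded density, which is bounded below by a positive constant near the origin.

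This assumption is in force throughout. Rescaling time replaces $(\lambda,\sigma)$ by $(\lambda/\sigma^2,1)$, so we take $\sigma=1$ in the proofs. We set
$$p=\lambda-\frac{d-2}2,\qquad\gamma=\frac{p^2}2,\qquad\kappa=\frac{p-1}4 .$$
The condition $2\lambda>d$ means exactly that $p>1$. The letter $C$ denotes constants that may change from line to line, $B(a,r)$ is a closed ball, and $|U|$ is the volume of a set $U$.

### 2.1 The cost function

Fix $\vartheta\in(0,1)$ and $\varepsilon>0$. Decreasing $\varepsilon$ only strengthens our conclusions, so we assume
$$\varepsilon<\min\{(1-\vartheta)/5,\ 1/(2d+4)\}.$$
Let $\varepsilon_0\le\min\{\kappa,1/10\}$ be the positive constant fixed in Lemma 2.2 below. It depends only on $d$ and $\lambda$.

Let $\mathbf e$ be a unit vector. To a large number $S$ we associate
$$H=S^{\varepsilon\varepsilon_0/4},\qquad\rho_0=S^{-2\varepsilon},\qquad\rho_{\mathbf e}=S^{-\varepsilon},$$
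and two *wells* $U_a=B(a,2\rho_a)$, $a\in\{0,\mathbf e\}$. Choose a smooth $\psi:\mathbb R^d\to[0,1]$ that vanishes on $B(0,\rho_0)\cup B(\mathbf e,\rho_{\mathbf e})$, equals $1$ outside $U_0\cup U_{\mathbf e}$, and satisfies $|\nabla^j\psi|\le C\rho_0^{-j}$ for $j=1,2$.

Take $S_1$ large and $S_{n+1}=S_n^{10}$, with corresponding $H_n,\psi_n$. Let $\chi$ be smooth and nondecreasing, with $\chi(s)=s$ for $s\le1/4$ and $\chi(s)=1/2$ for $s\ge1$. Define
$$\varphi(x)=\chi(|x|^2)+\sum_{n\ge1}S_n^{-2}H_n^3\,\psi_n(S_nx).\tag{2.2}$$

The $n$th term has gradient $O(S_n^{5\varepsilon-1})$ and Hessian $O(S_n^{5\varepsilon})$. Its $C^{1,\vartheta}$ norm is therefore $O(S_n^{5\varepsilon-1+\vartheta})$, which is summable. Hence $\varphi\in C^{1,\vartheta}$. Moreover,
$$\varphi(0)=0,\qquad\min\{|x|^2,1/4\}\le\varphi(x)\le1,\qquad\varphi(x)=\max\varphi\ \text{ for }|x|\ge1 .$$
Finally, set
$$F(x,y)=3+y\,(\varphi(x)-\max\varphi),\qquad y\in[1/2,2],\tag{2.3}$$
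and let $Y$ have density $y$ on $[1/2,3/2]$. Its mean is $\bar y=13/12$.

The function $F$ is positive, bounded, uniformly Lipschitz in $x$, and independent of $y$ for $|x|\ge1$. Up to additive constants, $f=\bar y\varphi$ and $\hat f_M=\bar Y_M\varphi$, where $\bar Y_M$ is the sample mean. Both have the unique minimizer $0$ and grow at least quadratically near it, and $\hat f_M\to f$ uniformly almost surely. Thus all hypotheses of [3, Proposition 2.2 and Theorem 2.4] hold. Additive constants do not affect (2.1), so
$$x_t^{\alpha,f}=x_t^{\alpha\bar y,\varphi},\qquad x_t^{\alpha,\hat f_M}=x_t^{\alpha\bar Y_M,\varphi},\tag{2.4}$$
and likewise for the laws.

### 2.2 The dynamics around a confined consensus point

In this subsection the objective plays no role. We replace the consensus point in (2.1) by an arbitrary continuous deterministic path $c_t$. The mean $m_t$ and the variance $V_t=\mathbb E|X_t-m_t|^2$ then satisfy
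$$\dot m=\lambda(c-m),\qquad\dot V=-2(p-1)V+d\,|c-m|^2 .\tag{2.5}$$
For $k\ge0$ and $x\neq0$, the generator $\mathcal L=-\lambda(x-c)\cdot\nabla+\frac12|x-c|^2\Delta$ satisfies
$$\mathcal L|x|^k\le\Big(\frac{k^2}2-pk\Big)|x|^k+C(1+k^2)\big(|c||x|^{k-1}+|c|^2|x|^{k-2}\big).\tag{2.6}$$

**Assumption 2.2.** On the time interval considered, $|c_t|\le8\rho$. The parameter $D$ is sufficiently large, and $D\le\rho^{-\varepsilon_0}$.

We write
$$R=\rho D^5,\qquad L=\log D,\qquad\pi_t=\mathbb P(|X_t|\le\rho).$$
We prove four lemmas under Assumption 2.2. Their constants depend only on $d$ and $\lambda$, except that those of Lemma 2.3(b) may also depend on $K$.

**Lemma 2.1.** *The process can be realized as $X_t=G_t(X_0+\eta_t)$, with $(G,\eta)$ independent of $X_0$ and $G_t=e^{\xi_t}O_t$. Here $\xi$ is a Brownian motion with drift $-p$ started at $0$, and $O$ is an independent process of rotations. For $0<u\le D$ and $k\ge1$:*

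*(a) Outside an event of probability at most $e^{-D^2}$, we have $|\eta_s|\le e^k\rho D^2$ for all $s\le u$ such that $\min_{[0,s]}\xi\ge-k$.*

*(b) For a unit vector $v$, the density of $(\xi_u,O_uv)$ on the event $\{\min_{[0,u]}\xi>-k\}$ is at least*
$$C^{-1}D^{-3/2}\exp\Big(-\frac{(r+pu)^2}{2u}-\frac Cu\Big)$$
*at every $(r,v')\in[1-k,\infty)\times\mathbb S^{d-1}$.*

*Proof of Lemma 2.1.* Let $W=W^0I+A$, where $A$ is skew-symmetric, and $W^0$ and the entries of $A$ above the diagonal are independent real Brownian motions. For $z\in\mathbb R^d$, the covariance of $dW\,z$ per unit time is
$$zz^T+(|z|^2I-zz^T)=|z|^2I.$$
The linear equation $dX=(-\lambda\,dt+dW)(X-c)$ thus has generator $\mathcal L$. By uniqueness in law it realizes our process.

Its fundamental matrix is $G=e^\xi O$, with $\xi_t=W_t^0-pt$, $O_0=I$ and $dO=dA\,O-\frac{d-1}2O\,dt$. Itô's formula gives $X=G(X_0+\eta)$, where
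$$d\eta=G^{-1}\big((\lambda+2-d)c\,dt-dW\,c\big),\qquad\eta_0=0.$$
Until $\xi$ reaches $-k$, the drift contributes at most $Ce^k\rho D$, and each coordinate of the martingale part has quadratic variation at most $64e^{2k}\rho^2D$. The exponential martingale inequality gives (a), with failure probability at most $2d\,e^{-D^3/C}$.

For (b), the density of $\xi_u$ killed at $-k$ is
$$(2\pi u)^{-1/2}e^{-(r+pu)^2/(2u)}\big(1-e^{-2k(r+k)/u}\big).$$
The last factor is at least $1/D$. The process $O_tv$ is a Brownian motion on the sphere, which is connected because $d\ge2$. Its transition density is at least $C^{-1}e^{-C/u}$ for all $u>0$ [12]. ∎

The next lemma compares the probability of ending far away with that of ending in $B(0,\rho)$. We write $\mathbb P_z$ for the law of the process started at $z$.

**Lemma 2.2.** *If $\varepsilon_0>0$ is small enough, the following holds for $0<u\le D$ and $|z|=Re^x$ with $0\le x\le\kappa u+1$:*
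$$\mathbb P_z(|X_u|\le\rho)+2e^{-D^2}\ge D^{-C}\exp\Big(-\frac{(pu-x)^2}{2u}-\frac{CL^2}u\Big),\tag{2.7}$$
$$\mathbb P_z\Big(|X_u|\ge\tfrac12,\ \min_{[0,u]}|X|>R\Big)\le D^{-10}\rho^{1+2\kappa}\big(\mathbb P_z(|X_u|\le\rho)+2e^{-D^2}\big).\tag{2.8}$$

*Proof of Lemma 2.2.* Put $u_2=\min\{u/2,L\}$ and $u_1=u-u_2$. Applying Lemma 2.1 on the two subintervals gives
$$X_{u_1}=G'(z+\eta'),\qquad X_u=G''(X_{u_1}+\eta''),$$
where the two flows are independent. We first make the second flow strongly contracting, and then aim the first flow at the preimage of $B(0,\rho)$.

Let $E''$ be the event that $\xi''_{u_2}\in[-5L-1,-5L]$ and $\min\xi''>-5L-2$. Since $u_2\le L$ and $L^2/u_2\le L+2L^2/u$, Lemma 2.1(b) gives
$$\mathbb P(E'')\ge D^{-C}e^{-CL^2/u}.$$
On $E''$, outside the exceptional event of Lemma 2.1(a), we have $|\eta''|\le e^2RD^2$, and the second flow maps $B(-\eta'',R)$ into $B(0,\rho)$. Condition on such a flow. Choose $y$ with
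$$B(y,R/2)\subset B(-\eta'',R),\qquad R/2\le|y|\le8RD^2.$$

Let $E'$ be the event that $G'z\in B(y,R/4)$ and $\min\xi'>-x-3$. On $E'$ we have $-2\le\xi'_{u_1}+x\le\log(9D^2)\le3L$. Outside a second exceptional event, $|G'\eta'|\le9e^3\rho D^4\le R/4$, and therefore $|X_u|\le\rho$.

In logarithmic polar coordinates, $B(y,R/4)$ has measure at least $C^{-1}D^{-2d}$. Hence
$$\mathbb P(E')\ge D^{-C}\exp\Big(-\max_{|r|\le3L}\frac{(pu_1-x+r)^2}{2u_1}-\frac Cu\Big).$$
We have $pu_1-x+r=pu-x+O(L)$ and $|pu-x|\le pu+1$. The maximum is thus at most
$$\frac{(pu-x)^2}{2u}+\frac{(pu+1)^2u_2}{u^2}+\frac{C(u+1)L+CL^2}u\le\frac{(pu-x)^2}{2u}+CL+\frac{CL^2}u .$$
Multiplying the two probabilities and removing the exceptional events proves (2.7).

For (2.8), use (2.6). For every $k\ge0$, the process $|X_s|^k\exp(-(k^2/2-pk+C(1+k^2)D^{-5})s)$, stopped on reaching $B(0,R)$, is a supermartingale. So the left-hand side of (2.8) is at most
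$$(2|z|)^k\exp\big((k^2/2-pk)u+C(1+k^2)uD^{-5}\big).\tag{2.9}$$
This bound holds for all $|z|\ge R$.

Let $\ell=\log(1/(2R))$ and choose $k=(pu+\ell-x)/u\in[0,p+\ell/u]$. Using $x\le\kappa u+1$ and $p-\kappa=1+3\kappa$, we bound (2.9) by
$$C\exp\Big(-\frac{(pu+\ell-x)^2}{2u}+\frac{C\ell^2}{D^5u}\Big)\le C(2R)^{1+3\kappa}\exp\Big(-\frac{(pu-x)^2}{2u}-\frac{\ell^2}{4u}\Big).$$
For small $\varepsilon_0$ we have $\ell^2/4\ge CL^2$ and $D^C\rho^\kappa\le D^{-10}$. Comparison with (2.7) gives (2.8). ∎

**Lemma 2.3.** *(a) If Assumption 2.2 holds on $[s,t]$ and $0<u=t-s\le D$, then*
$$\mathbb P(|X_t|\ge\tfrac12)\le\rho^{1+2\kappa}\pi_t+C\rho^{-1}\big(1+\mathbb E|X_s|^{p+1}\big)e^{-(\gamma+\kappa)u}.$$

*(b) Let $K,S\ge1$, with $D$ large in terms of $K$. Suppose that $X_0$ is supported in $B(0,KS)$, with density at most $KS^{-d}$ everywhere and at least $K^{-1}S^{-d}$ on $B(0,S/K)$. If Assumption 2.2 holds on $[0,t]$ with $t\le D$, then for Borel sets $U\subset\{|x|\ge1/2\}$,*
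$$\mathbb P(X_t\in U)\le\big(C|U|\rho^{-d}+\rho^{1+2\kappa}\big)\pi_t+3e^{-D^2},\qquad\pi_t\ge C^{-1}(\rho/S)^de^{-Ct}.$$

*Proof of Lemma 2.3.* We first show that
$$\mathbb P\Big(|X_t|\ge\tfrac12,\ \min_{[s,t]}|X|\le R\Big)\le\tfrac12\rho^{1+2\kappa}\pi_t+2e^{-D^2}.\tag{2.10}$$
Take a grid $(t_j)$ of mesh $D^{-4}$ in $[s,t]$. Let $\tau_j$ be the first time from $t_j$ onwards at which $|X|=2R$. On the event in (2.10), let $s'$ be the last time with $|X|=R$, and $s''$ the first subsequent time with $|X|=2R$.

If $(s',s'']$ contains a grid point $t_j$, then $\tau_j=s''$, and the path avoids $B(0,R)$ on $[\tau_j,t]$ and ends in $\{|x|\ge1/2\}$. For each $j$, the strong Markov property and (2.8) bound the probability of the latter event by $D^{-10}\rho^{1+2\kappa}(\pi_t+2e^{-D^2})$. There are at most $D^5+1$ indices.

Otherwise, the path moves by $R$ within one grid cell while staying in $B(0,2R)$. The drift contributes at most $3\lambda RD^{-4}$. Hence the martingale $\int\mathbf 1_{\{|X|\le2R\}}|X-c|\,dB$ oscillates by at least $R/2$ in that cell. Its integrand is at most $3R$, so this has total probability at most $CD^5e^{-D^4/C}$. This proves (2.10).

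For (a), it remains to treat paths that avoid $B(0,R)$. If $|X_s|\le Re^{\kappa u}$, apply (2.8). For the other starting points, (2.9) with $k=p$ gives the contribution
$$Ce^{-\gamma u}\,\mathbb E\big[|X_s|^p;\ |X_s|>Re^{\kappa u}\big]\le CR^{-1}e^{-(\gamma+\kappa)u}\,\mathbb E|X_s|^{p+1}.$$
Adding the contributions proves (a).

For (b), let $e^k=2KS/R$ and let $\zeta$ be the first time at which $\xi=-k$. Outside an event of probability $e^{-D^2}$, we have $|\eta|\le2KSD^{-3}$ up to time $t\wedge\zeta$. If $\zeta\le t$, then $|X_\zeta|\le R$, and (2.10) applies. If $\zeta>t$, the preimage of $B(0,\rho)$ under the flow lies in $B(0,S/K)$. Conditionally on the flow we then have
$$\mathbb P(|X_t|\le\rho\mid G,\eta)\ge C^{-1}\rho^d(Se^{\xi_t})^{-d},\qquad\mathbb P(X_t\in U\mid G,\eta)\le K|U|(Se^{\xi_t})^{-d}.$$
This proves the first inequality of (b). The second follows by restricting to $\{\max_{[0,t]}|\xi|\le1\}$, an event of probability at least $C^{-1}e^{-Ct}$. ∎

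The last lemma shows that even a very small variance produces mass in $B(0,\rho)$. It matters that the decay rate $\gamma$ below is smaller than the rate $\gamma+\kappa$ in Lemma 2.3(a).

**Lemma 2.4.** *Let $D=H^4$ and $\rho\ge e^{-H}$. Suppose that Assumption 2.2 and the bound $\mathbb E|X|^{p+1}\le e^H$ hold on $[s,t]$. If $V_s\ge e^{-2H}$ and $H^2\le t-s\le D$, then*
$$\pi_t\ge e^{-\gamma(t-s)-CH}.$$

*Proof of Lemma 2.4.* Let $X_s'$ be an independent copy of $X_s$. Then $\mathbb E|X_s-X_s'|^2\ge2e^{-2H}$. Since $p+1>2$, Hölder's inequality gives
$$\mathbb P(|X_s-X'_s|\ge e^{-H})\ge e^{-CH}.$$
Evolve both points by the same flow for time $H$. With probability at least $e^{-CH}$, their distance is multiplied by at least $e^H$. Consequently $\mathbb P(|X_{s+H}|\ge1/2)\ge e^{-CH}$. By Markov's inequality, for a suitable $C'$,
$$\mathbb P\big(\tfrac12\le|X_{s+H}|\le e^{C'H}\big)\ge\tfrac12e^{-CH}.$$
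For these starting points, apply (2.7) with $u=t-s-H$. We have $0\le x\le CH\le\kappa u$, so $(pu-x)^2/(2u)\le\gamma u$. The term $2e^{-D^2}$ is negligible, and the claim follows. ∎

### 2.3 Trapping in a well

We return to (2.1) with the objective $\varphi$. Fix a large $n$, drop this index, and set
$$D=H^4,\qquad T=e^{H/2},\qquad\alpha=\beta S^2,\quad1\le\beta\le2\log S.$$
Then $D\le\rho_a^{-\varepsilon_0}$ for both wells. From now on, constants may also depend on $\varphi$ and $\mu_0$, but not on $n$ or $\beta$.

We multiply all positions by $S$ and denote the rescaled process and consensus point by $X_t$ and $c_t$. The equation is unchanged, and the weight becomes $w(x)=\exp(-\beta S^2\varphi(x/S))\le1$. The terms of (2.2) with index below $n$ vanish for $|x|\le3$. Those with index above $n$ contribute $O(S^{-10})$ to $\log w$, uniformly in $x$. Hence
$$\begin{aligned}w(x)&=e^{-\beta|x|^2-\beta H^3\psi(x)}\big(1+O(S^{-10})\big)&&\text{for }|x|\le3,\\ w(x)&\le e^{-\beta H^3}&&\text{for }x\notin U_0\cup U_{\mathbf e}.\end{aligned}\tag{2.11}$$

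**Lemma 2.5.** *For all $s,t\ge0$,*
$$|c_t|\le CS,\qquad\mathbb E|X_t|^{p+1}\le CS^{p+1},\qquad|c_t-c_s|\le S^C|t-s|+S^{-8}.$$

*Proof of Lemma 2.5.* The function $w-\min w$ is nonnegative and supported in $B(0,S)$. Thus $c_t$ is a convex combination of $m_t$ and a point of this ball. By (2.5), $|m_t|$ and $|c_t|$ are at most $CS$. The moment bound follows from (2.6) and Young's inequality, since $2<p+1<2p$.

Let $\tilde w$ be the smooth weight obtained by omitting the terms of (2.2) with index above $n$. Set $\tilde c_t=\mathbb E[X_t\tilde w(X_t)]/\mathbb E[\tilde w(X_t)]$. The function $\tilde w$ equals its minimum outside $B(0,S)$, so
$$\mathbb E[|X_t|\tilde w(X_t)]\le CS\,\mathbb E[\tilde w(X_t)].$$
Since $w=\tilde w(1+O(S^{-10}))$, it follows that $|c_t-\tilde c_t|\le CS^{-9}$. We also have $|\mathcal L\tilde w|\le S^C\tilde w$ and $|\mathcal L(x\tilde w)|\le S^C(1+|x|)\tilde w$. Itô's formula then gives $|\frac d{dt}\tilde c_t|\le S^C$. ∎

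**Proposition 2.1.** *Let either $a=0$, or $a=\mathbf e$ and $\beta=1$. Write $\rho=\rho_a$. If $|c_t-a|\le6\rho$ on an interval $[\tau,\tau+4H^2]\subset[0,T]$, then $|c_t-a|\le5\rho$ on $[\tau+4H^2,T]$.*

*Proof of Proposition 2.1.* Let $[t_0,t_1]\subset[0,T]$ be the maximal interval containing $[\tau,\tau+4H^2]$ on which $|c_t-a|\le8\rho$. There we may apply Subsection 2.2 to $X-a$. We denote the other well by $U$, so that $U\subset\{1/2\le|x-a|\le2\}$.

If $V\le e^{-2H}$ on an interval $I\subset[0,T]$, then (2.5) and the Cauchy–Schwarz inequality give
$$\int_I|c-m|^2\,dt\le C(1+|I|)e^{-2H},\qquad\int_I|\dot m|\,dt\le CTe^{-H}\le\rho/4.\tag{2.12}$$

*Step 1: there is $s_0\in[t_0,\tau+H]$ with $V_{s_0}\ge e^{-2H}$.* If $t_0=0$, take $s_0=0$. Otherwise $|c_{t_0}-a|=8\rho$. Suppose that no such $s_0$ exists. By (2.5),
$$|m_{\tau+H}-a|\le6\rho+CSe^{-\lambda H}.$$
Then (2.12) gives $|m_{t_0}-a|\le7\rho$, so $|c_{t_0}-m_{t_0}|\ge\rho$. By Lemma 2.5, $|c-m|\ge\rho/2$ on $[t_0,t_0+S^{-C}]$. This contradicts (2.12) on $[t_0,t_0+1]$, because $H$ is a positive power of $S$.

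*Step 2: the other well has negligible influence on $[s_0+H^2,t_1]$.* On this interval, (2.6) with $k=2$ gives $\mathbb E|X_t-a|^2\le C\rho^2$. Put
$$\omega=e^{-\beta H^3-\beta|a|^2},\qquad w_a=(w-\omega)_+\mathbf 1_{U_a},\qquad Z_t=\omega+\mathbb E\,w_a(X_t).$$
Since $w\ge1/3$ on $B(a,\rho)$, we have $Z_t\ge\max\{\omega,\pi_t/3\}$. We claim that
$$\mathbb P(X_t\in U)\le C\rho^{1+2\kappa}Z_t.\tag{2.13}$$
If $t-s_0\le D$, apply Lemma 2.3(a) on $[s_0,t]$. By Lemma 2.4, its remainder is at most $S^Ce^{CH-\kappa H^2}\pi_t\le\rho^{1+2\kappa}\pi_t$. If $t-s_0>D$, apply it on $[t-D,t]$. The remainder is then at most $S^Ce^{-\gamma H^4}\le\rho^{1+2\kappa}\omega$. This proves (2.13).

By (2.11), we can write $w=\omega+w_a+w'$ with
$$|w'(x)|\le C\beta\omega(\rho+|x-a|)+\mathbf 1_U(x).$$
Here we use that $\beta|a|\le1$, so that $w\le e\,\omega$ outside the wells. The point
$$c_t^\circ=\frac{\omega m_t+\mathbb E[X_tw_a(X_t)]}{Z_t}$$
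is a convex combination of $m_t$ and a point of $U_a$. In particular $|c_t^\circ-a|\le C\rho$. By (2.13), $\mathbb E|w'(X_t)|\le Z_t/2$, and
$$|c_t-c_t^\circ|=\frac{|\mathbb E[w'(X_t)(X_t-c_t^\circ)]|}{\mathbb E\,w(X_t)}\le C\beta\rho^2+C\rho^{1+2\kappa}\le\frac\rho D.$$
Therefore
$$|c_t-a|\le2\rho+\frac\omega{Z_t}\big(|m_t-a|-2\rho\big)_++\frac\rho D\qquad\text{on }[s_0+H^2,t_1].\tag{2.14}$$

*Step 3: the mean stays close to the well.* Fix $t\in[\tau+4H^2,t_1]$. Let $s$ be the last time in $[s_0,t-2H^2]$ with $V_s\ge e^{-2H}$. On $[s+H^2,s+2H^2]$, Lemma 2.4 gives $\omega/Z\le e^{CH^2-H^3}$, and so $|c-a|\le3\rho$ by (2.14). By (2.5),
$$|m_{s+2H^2}-a|\le13\rho/4.$$
If $s+2H^2<t-2H^2$, then (2.12) shows that the mean moves by at most $\rho/4$ between these two times.

The time remaining until $t$ is at most $2H^2$. By (2.5) and (2.14), $\max\{|m-a|,2\rho\}$ grows at rate at most $\lambda\rho/D$. Hence $|m_t-a|\le4\rho$, and (2.14) gives $|c_t-a|\le5\rho$. In particular this holds at $t=t_1$, so $t_1=T$ by maximality. ∎

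We now check that each well attracts the particles at one end of the range of $\beta$.

**Lemma 2.6.** *If $\beta=1$, then $|c_t-\mathbf e|\le5\rho_{\mathbf e}$ on $[0,T]$. If $\log S\le\beta\le2\log S$, then $|c_t|\le5\rho_0$ on $[0,T]$.*

*Proof of Lemma 2.6.* Let $a=\mathbf e$ in the first case and $a=0$ in the second. Write $\rho=\rho_a$ and let $U$ be the other well. Suppose that $t\le4H^2$ and $|c-a|\le8\rho$ on $[0,t]$. By Assumption 2.1, Lemma 2.3(b) applies to $X-a$ with a fixed $K$. It gives $\pi_t\ge e^{-CH^2}$ and
$$\mathbb E[w(X_t);X_t\in U]\le\Big(C|U|\rho^{-d}\sup_Uw+2\rho^{1+2\kappa}\Big)\pi_t .$$
In the first case, $|U|\rho^{-d}\le C\rho^d=o(\rho)$, because $d\ge2$. In the second, $\sup_Uw\le C/S$, so $|U|\rho^{-d}\sup_Uw\le CS^{\varepsilon d-1}=o(\rho)$.

Since $\mathbb E\,w(X_t)\ge\pi_t/3$, both cases give
$$|c_t-a|\le2\rho+o(\rho)+CSe^{CH^2-H^3}\le3\rho .$$
At $t=0$ this estimate needs no assumption on $c$. By continuity it holds on all of $[0,4H^2]$. Proposition 2.1 finishes the proof. ∎

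### 2.4 The lower bound for $M\to\infty$

The statements of this subsection are in the original space and time variables. We first quantify the sensitivity of the dynamics to $\alpha$.

**Proposition 2.2.** *Let Assumption 2.1 hold and let $\varphi$ be given by (2.2). For every sufficiently small $\delta>0$ there are*
$$(\log\delta^{-1})^2\le\alpha\le(\log\delta^{-1})^C,\qquad t,t'\in[\delta^{-1},\delta^{-3/2}],$$
*such that*
$$\big|x_t^{\alpha,\varphi}-x_t^{(1+\delta)\alpha,\varphi}\big|\ge\alpha^{-1/2-\varepsilon},\qquad W_2\big(\mu_{t'}^{\alpha,\varphi},\mu_{t'}^{(1+\delta)\alpha,\varphi}\big)\ge\alpha^{-C}.$$

*Proof of Proposition 2.2.* Choose the smallest $n$ with $H_n\ge3\log\delta^{-1}$, and work in the variables of Subsection 2.3. Since $H_n=H_{n-1}^{10}$, we have
$$\log\delta^{-1}\le H\le S\le(\log\delta^{-1})^C,\qquad T\ge\delta^{-3/2}.$$
Let $\beta_j=(1+\delta)^j$ for $0\le j\le J$, where $J$ is the first index with $\beta_J\ge\log S$. Then $\beta_J\le2\log S$ and $J\le H/\delta$. Denote the corresponding consensus points by $c^j$, and set
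$$\tau_j=\inf\{\tau\in[0,T]:\ |c_t^j|\le5\rho_0\text{ on }[\tau,T]\},\qquad\inf\emptyset=\infty.$$
Lemma 2.6 gives $\tau_0=\infty$ and $\tau_J=0$.

The interval $[\delta^{-5/4},2\delta^{-5/4}]$ contains more than $J+1$ disjoint closed intervals of length $4H^2$. One of them, $I=[\tau,\tau+4H^2]$, contains none of the $\tau_j$. There is therefore an index $j$ with
$$\tau_{j+1}<\tau,\qquad\tau_j>\tau+4H^2.$$
The first inequality gives $|c^{j+1}|\le5\rho_0$ on $I$. By Proposition 2.1, the second forces $|c_t^j|>6\rho_0$ for some $t\in I$. Hence $|c_t^j-c_t^{j+1}|\ge\rho_0$. With $\alpha=\beta_jS^2$, the distance in the original variables is at least
$$\rho_0/S=S^{-1-2\varepsilon}\ge\alpha^{-1/2-\varepsilon}.$$

Next, let $\Delta c$ and $\Delta m$ be the differences of the two consensus points and of the two means. By Lemma 2.5, $\Delta c$ varies by at most $\rho_0/2$ on $[t,t+r]$, for $r=S^{-C}$. Integrating (2.5) gives
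$$\lambda r\rho_0/2\le(2+\lambda r)\max_{[t,t+r]}|\Delta m|.$$
The Wasserstein distance $W_2$ dominates the distance between the means, which proves the second bound. Undoing the time change multiplies times by $\sigma^{-2}$, so they lie in the stated range for small $\delta$. ∎

**Theorem 2.3.** *Let Assumption 2.1 hold, let $\vartheta\in(0,1)$ and $\varepsilon>0$, and let $F$ and $Y$ be as in Subsection 2.1. There is a constant $C$ such that, for every sufficiently large $M$, each of the following holds for some deterministic pair $(\alpha,t)$ satisfying (1.2).*

*(i) With probability at least $1/3$,*
$$\big|x_t^{\alpha,f}-x_t^{\alpha,\hat f_M}\big|\ge\tfrac14\alpha^{-1/2-\varepsilon}\ge(\log M)^{-C}.$$

*(ii) With probability at least $1/3$,*
$$W_2\big(\mu_t^{\alpha,f},\mu_t^{\alpha,\hat f_M}\big)\ge(\log M)^{-C}.$$

*(iii) Let $\nu_0$ and $\nu_1$ be the laws of $Y$ and $(1+M^{-4/3})Y$, with expected costs $f_0$ and $f_1$. Every estimator $\hat x$ based on $M$ independent samples satisfies*
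$$\max_{i=0,1}\ \nu_i^{\otimes M}\Big(\big|\hat x-x_t^{\alpha,f_i}\big|\ge\tfrac14\alpha^{-1/2-\varepsilon}\Big)\ge\tfrac13 .$$

*Proof of Theorem 2.3.* Apply Proposition 2.2 with $\delta=M^{-4/3}$, and write the resulting inverse temperature as $\alpha\bar y$. By (2.4),
$$\big|x_t^{\alpha,f_0}-x_t^{\alpha,f_1}\big|\ge(\alpha\bar y)^{-1/2-\varepsilon}>\tfrac12\alpha^{-1/2-\varepsilon}.$$
The events $E_i=\{|\hat x-x_t^{\alpha,f_i}|<\frac14\alpha^{-1/2-\varepsilon}\}$ are therefore disjoint.

The densities of $\nu_0$ and $\nu_1$ differ by $O(\delta)$ in $L^1$. Their $M$-fold products are thus at total variation distance at most $CM\delta$, and
$$\nu_0^{\otimes M}(E_0)+\nu_1^{\otimes M}(E_1)\le1+CM^{-1/3}\le\tfrac43 .$$
This proves (iii).

For (i), take $\hat x=x_t^{\alpha,\hat f_M}$. If the bound in (iii) holds for $i=0$, we are done. Suppose that it holds for $i=1$. By (2.4), the exact and sampled dynamics for $(\nu_1,\alpha)$ have the same joint law as those for $(\nu_0,(1+\delta)\alpha)$. So (i) holds with $(1+\delta)\alpha$ in place of $\alpha$.

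The same argument in the metric $W_2$, at the time $t'$, proves (ii). ∎

**Remark 2.4.** By (i), there are no $b,K>0$ such that
$$\mathbb E\big|x_t^{\alpha,f}-x_t^{\alpha,\hat f_M}\big|\le K\alpha^KM^{-b}$$
for all large $\alpha,t,M$. Since $\alpha\le(\log M)^C$, such a bound fails even if $\alpha^K$ is replaced by $\exp(\alpha^r)$ with $r<1/C$. By (iii), variance reduction or reuse of the same $M$ samples cannot restore a polynomial rate uniformly over the law of $Y$.

## 3 The quadrature approach

The second approach of [3] discretizes the expectation by the composite midpoint rule. For our example, with $Q$ nodes $y_j=\frac12+\frac{2j-1}{2Q}$, it gives
$$\tilde f_Q(x)=\frac1Q\sum_{j=1}^QF(x,y_j)\,y_j .$$
The integrand is a polynomial in $y$, and $\|\tilde f_Q-f\|_\infty=O(Q^{-2})$. We compare the mean-field dynamics for $\tilde f_Q$ and $f$, so that no particle error is involved.

**Proposition 3.1.** *Under the hypotheses of Theorem 2.3, for every sufficiently large $Q$ there are $\alpha\in[\log Q,(\log Q)^C]$ and $t\in[Q^2,Q^4]$ such that*
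$$\big|x_t^{\alpha,f}-x_t^{\alpha,\tilde f_Q}\big|\ge\tfrac12\alpha^{-1/2-\varepsilon}\ge(\log Q)^{-C}.$$

*Proof of Proposition 3.1.* Up to an additive constant, $\tilde f_Q=\bar y_Q\varphi$, where
$$\bar y_Q=\frac1Q\sum_{j=1}^Qy_j^2=\frac{13}{12}-\frac1{12Q^2}.$$
Thus $\bar y=(1+\delta)\bar y_Q$ with $\delta=1/(13Q^2-1)$. Apply Proposition 2.2 and write the resulting inverse temperature as $\alpha\bar y_Q$. ∎

## 4 Summary and conclusion

For isotropic CBO with $d\ge2$ and $2\lambda>d\sigma^2>0$, the assumptions of [3] cannot yield a rate of convergence better than a power of $1/\log M$, uniformly over large $\alpha$ and $t$. This applies to the consensus points and to the laws. The consensus point for the midpoint rule meets the same obstruction. One fixed $C^{1,\vartheta}$ objective, with $\vartheta$ as close to $1$ as desired, and a scalar multiplicative noise suffice. Since all approximate problems have the exact minimizer, the loss comes entirely from the dynamics.

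The parameters $\alpha$ and $t$ in our bounds depend on $M$. The results therefore do not conflict with the rate $M^{-1/2}$ observed in [3] at a fixed temperature and on a fixed time interval. They compare the two dynamics at equal finite times, as the results of [3] do, and make no claim about the limits as $t\to\infty$.

We have not optimized the power of the logarithm, and we do not prove a matching upper bound. The proof does not cover $d=1$ or anisotropic diffusion. It also uses wells accumulating at the minimizer, which cannot occur for a $C^2$ objective with a positive definite Hessian there.
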